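# Quadratic Accuracy of Simulations for Stochastic Growth Models with Full-Rank Shocks

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An error $\varepsilon$ in the value function of a concave dynamic program can cause an error of order $\sqrt\varepsilon$ in the policy, and the known bounds for simulated statistics inherit this square root. This paper removes the square root for smooth models that are strongly concave in the choice variable and whose state-dependent constraints are slack. The shocks must have a smooth density and move the marginal value of investment in every direction. For any approximate value function, the policy that maximizes against it then reproduces the smooth long-run statistics of an exact stationary solution with error $O(\varepsilon)$. Neither contracting dynamics nor a unique invariant distribution is assumed, and fixed bounds such as borrowing limits may bind. In particular, piecewise linear value iteration with mesh size $h$ gives these statistics with error $O(h^2)$ on any triangulation, and one further maximization gives the policy itself with error $O(h^2)$. The order for the statistics is sharp, and it can fall to $h$ with fewer shocks than capital goods. For interior solutions on periodic, non-resonant meshes we also obtain the leading error term of the value function and, if the invariant distribution is unique, of the statistics.

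## 1. Introduction

A stochastic growth model is usually solved in order to be simulated. The numbers compared with data are means, variances and autocorrelations, and the value function is only an intermediate step. A theory of numerical error should therefore say how accurate these statistics are.

Santos and Vigo (1995) proved that value iteration with piecewise linear interpolation has error $O(h^2)$ in the value function and $O(h)$ in the policy. They examined the accuracy of business cycle statistics by experiment. Santos and Peralta-Alva (2005) later showed that if the law of motion is a contraction on average, then the error in long-run statistics is at most proportional to the error in the policy. McAlinn and Takanashi (2021) treat unbounded shocks. For the piecewise linear scheme this theory gives $O(h)$, and only under the contraction hypothesis. Bounds based on Euler equation residuals [Santos (2000)] cannot raise this order, because the policy error really can be of order $h$.

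We show that the statistics are as accurate as the value function, provided the shocks have a smooth density and satisfy a rank condition. For interior solutions the condition says that the derivative of the policy with respect to the shock is onto. Let $V$ be any function within $\varepsilon$ of the value function, and simulate the model by maximizing against $V$ at each visited state. Then every smooth long-run statistic is within $C\varepsilon$ of its value under an exact stationary solution (Theorem 3.4). The function $V$ need not be concave or continuous, and the dynamics need not contract. For the scheme of Santos and Vigo the error is $O(h^2)$. The number of grid points that guarantees a given accuracy is thus of the order of the square root of the number required by the earlier bounds.

The reason is that policy errors cancel. By the envelope theorem, the policy error is a linear function of the derivative of a value error with respect to the shock, up to terms of order $\varepsilon$. This derivative may be as large as $\sqrt\varepsilon$, but its integral against a smooth density is of order $\varepsilon$. The rank condition also makes the transition operator smoothing, which carries the one-period estimate over to the long run.

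The same cancellation shows that one further maximization gives the policy with uniform error $O(\varepsilon)$ (Theorem 3.5). In the other direction, the one-period estimate fails in every interior, twice differentiable model with fewer shocks than capital goods (Theorem 3.7). Finally, under additional hypotheses on the model and the mesh, we identify the leading term of the error (Theorem 3.8).

Several ingredients are borrowed. The envelope argument for arbitrary choice sets is that of Milgrom and Segal (2002). That rounding changes moments only at second order goes back to Sheppard (1898). Gains from averaging and from one further iteration are known for finite elements and integral equations [Bramble and Schatz (1977), Sloan (1976)]. Lemma 3.1 is in the spirit of the smoothing results of Blume, Easley and O'Hara (1982). Compact Markov operators were applied to economic models by Futia (1982). Our use of the Poisson equation follows Mattingly, Stuart and Tretyakov (2010), and Theorem 3.8 is a counterpart of the expansion of Talay and Tubaro (1990) for diffusions.

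Section 2 describes the model and the approximations. Section 3 contains the results, and Section 4 the examples. Section 5 concludes. Two longer proofs are in the Appendix.

## 2. The Model and Some Preliminaries

The state is $x=(k,z)\in S=K\times Z$, where $k\in K\subset\mathbb R^l$ is the vector of capital stocks and $z\in Z\subset\mathbb R^m$ is the shock. The planner chooses next period's stocks $y\in\Gamma(x)\subset K$, earns $v(k,y,z)$, and discounts by $0<\beta<1$. The shock is a Markov process with transition density $q(z,z')$. Write
$$\mathcal EV(y,z)=\int V(y,z')\,q(z,z')\,dz'.$$
The value function solves
$$W(x)=TW(x)=\max_{y\in\Gamma(x)}\Psi(x,y),\qquad \Psi(x,y)=v(k,y,z)+\beta\,\mathcal EW(y,z).\tag{2.1}$$

ASSUMPTION 1: *The sets $K$ and $Z$ are compact and convex, with non-empty interior. The correspondence $\Gamma$ is continuous, with non-empty compact values. Each set $\Omega_z=\{(k,y):y\in\Gamma(k,z)\}$ is convex.*

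ASSUMPTION 2: *The return is the restriction of a $C^\infty$ function $v$ on $\mathbb R^{2l+m}$. It is concave on each $\Omega_z$. For some $\alpha>0$, the function $y\mapsto v(k,y,z)+\frac\alpha2|y|^2$ is concave on each $\Gamma(k,z)$.*

ASSUMPTION 3: *The density $q$ is $C^\infty$. There is a compact set $Z_0\subset\operatorname{int}Z$ such that $q(z,z')=0$ for $z\in Z$ and $z'\notin Z_0$.*

By standard arguments [Stokey and Lucas (1989, Ch. 9)], $W$ is continuous, and concave in $k$. The maximizer $g(x)$ in (2.1) is unique and continuous. Strong concavity gives
$$W(x)-\Psi(x,y)\ge\tfrac\alpha2|y-g(x)|^2\qquad\text{for }y\in\Gamma(x).\tag{2.2}$$

ASSUMPTION 4: *There is $\delta>0$ such that, for every $x$, all $y\in K$ with $|y-g(x)|\le\delta$ belong to $\Gamma(x)$.*

This holds for uniformly interior solutions. It also holds whenever $\Gamma\equiv K$, however often the constraint $y\in K$ binds. Since $g$ is uniformly continuous, there is $r_0>0$ such that
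$$y\in K,\quad |y-g(x)|\le\delta/2,\quad |\tilde x-x|\le r_0\quad\Longrightarrow\quad y\in\Gamma(\tilde x).\tag{2.3}$$

We write $D_iv$ for the gradient of $v$ in its $i$th argument and $\|\cdot\|$ for the supremum norm. The norm $\|\cdot\|_r$ is the largest essential supremum of the weak derivatives of orders $0,\dots,r$. Thus $\|f\|_2<\infty$ means that $f$ has a Lipschitz gradient. The letter $C$ denotes constants that do not depend on the approximation.

LEMMA 2.1: *Under Assumptions 1–4, $W$ is differentiable with $DW(x)=D_x\Psi(x,g(x))$. Both $g$ and $DW$ are Lipschitz.*

PROOF: Let $|\tilde x-x|\le r_0$, $y=g(x)$ and $\tilde y=g(\tilde x)$. By (2.3),
$$\Psi(\tilde x,y)-\Psi(x,y)\le W(\tilde x)-W(x)\le\Psi(\tilde x,\tilde y)-\Psi(x,\tilde y).$$
Since $g$ and $D_x\Psi$ are continuous, this gives the formula for $DW$. Hence $W$ is Lipschitz, and so $D_x\Psi$ is Lipschitz in $(x,y)$. Adding (2.2) at $x$ and at $\tilde x$ gives
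$$\alpha|y-\tilde y|^2\le[\Psi(x,y)-\Psi(x,\tilde y)]-[\Psi(\tilde x,y)-\Psi(\tilde x,\tilde y)]\le C|x-\tilde x|\,|y-\tilde y|.$$
Therefore $g$ is Lipschitz, and so is $DW$. ∎

The marginal value of investment is
$$F(x,y)=D_y\Psi(x,y)=D_2v(k,y,z)+\beta\int D_1v(y,g(y,z'),z')\,q(z,z')\,dz'.\tag{2.4}$$
By Lemma 2.1, $F$ and all its derivatives in $x$ are Lipschitz in $(x,y)$. Let $B=D_zF$, an $l\times m$ matrix.

ASSUMPTION 5: *The matrix $B(x,g(x))$ has rank $l$ for every $x\in S$.*

Conditions on the primitives that imply this assumption are given in Example 1. We fix a smooth matrix function $A\mapsto A^\dagger$ that equals $A^T(AA^T)^{-1}$ near the compact set $\{B(x,g(x)):x\in S\}$. Then $BB^\dagger=I$ near the graph of $g$.

An *approximation* consists of a Borel set $Y\subset K$ of permitted choices, a bounded Borel function $V$ on $Y\times Z$, and a Borel function $\hat g$ that attains the maximum in
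$$U(x)=\max_{y\in Y\cap\Gamma(x)}\hat\Psi(x,y),\qquad\hat\Psi(x,y)=v(k,y,z)+\beta\,\mathcal EV(y,z),\tag{2.5}$$
at every $x\in S$. Its *error* is
$$\varepsilon=\max\Big\{\sup_{Y\times Z}|V-W|,\ \|U-W\|\Big\}.$$
If $Y=K$, then $U=TV$ and $\varepsilon=\|V-W\|$.

Since $W(x)-\Psi(x,\hat g)=(W-U)(x)+\beta\mathcal E(V-W)(\hat g,z)\le2\varepsilon$, inequality (2.2) gives the usual square-root bound
$$\|\hat g-g\|^2\le4\varepsilon/\alpha.\tag{2.6}$$

The leading case is the scheme of Santos and Vigo. Let $S$ be a polyhedron, triangulated by simplices of diameter at most $h$, and let $I_h$ denote piecewise linear interpolation. The computed value function is the fixed point $W^h=I_hTW^h$. If $\gamma$ is the Lipschitz constant of $DW$, then $\|W-I_hW\|\le\gamma h^2/2$. Since $I_hT$ is a contraction of modulus $\beta$, their bound
$$\|W-W^h\|\le\frac{\gamma h^2}{2(1-\beta)}\tag{2.7}$$
remains valid under Assumptions 1–4.

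## 3. Theoretical Results

Assumptions 1–5 are in force throughout this section, except in Theorem 3.7. We first study the exact dynamics, and then compare the computed dynamics with them.

### 3.1. Regularity of the Transition Operator

It is convenient to follow the pair $s_t=(k_{t+1},z_t)$. Under the optimal policy this is a Markov chain on $S$, with transition operator
$$P\Phi(k,z_0)=\int\Phi(g(k,z),z)\,q(z_0,z)\,dz.$$
Replacing $g$ by $\hat g$ gives the computed chain $\hat s_t$ and its operator $\hat P$.

The policy may have kinks where a constraint starts to bind. The next lemma shows that its averages are nevertheless smooth. It is proved in Part I of the Appendix.

LEMMA 3.1: *Let $\theta$ range over a compact convex set with non-empty interior. Let $\Phi(\theta,y,z)$ be continuous and vanish for $z\notin Z_0$, and put $J(\theta,k)=\int\Phi(\theta,g(k,z),z)\,dz$. Then for every $r\ge1$,*
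$$\|J\|_r\le C_r\sup_{y\in K}\|\Phi(\cdot,y,\cdot)\|_r,$$
*where $C_r$ does not depend on $\Phi$.*

LEMMA 3.2: *There is a positive projection $\Pi$ of finite rank on $C(S)$, with $\Pi1=1$ and $\Pi P=P\Pi=\Pi$, that has the following property. For every continuous $\Phi$ there is a continuous $u$ such that*
$$\Phi-\Pi\Phi=u-Pu,\qquad\|u\|_r\le C_r\|\Phi\|_r\quad\text{for all }r\ge1.\tag{3.1}$$

PROOF: Lemma 3.1, with $\theta=z_0$, gives $\|P\Phi\|_r\le C_r\sup_y\|\Phi(y,\cdot)\|_r$. Differentiating $q$ gives $\sup_y\|P\Phi(y,\cdot)\|_r\le C_r\|\Phi\|$. Hence
$$\|P\Phi\|_r\le C_r\|\Phi\|_r,\qquad\|P^2\Phi\|_r\le C_r\|\Phi\|.\tag{3.2}$$
In particular, $P^2$ is compact on $C(S)$.

The uniform ergodic theorem of Yosida and Kakutani (1941) states that if an operator $P$ has bounded powers and one of them is compact, then the averages $A_n=n^{-1}\sum_{t<n}P^t$ converge in norm to a projection $\Pi$ of finite rank with $\Pi P=P\Pi=\Pi$. In our case $\Pi$ is positive and $\Pi1=1$.

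For large $n$, the operator $I-A_n$ is invertible on $\ker\Pi$. It is the product of $I-P$ and a polynomial in $P$, so $I-P$ is also invertible there. This gives a solution $u$ with $\|u\|\le C\|\Phi\|$. Finally,
$$\Pi\Phi=P^2\Pi\Phi,\qquad u=(I+P)(\Phi-\Pi\Phi)+P^2u,$$
so the bound in (3.1) follows from (3.2). ∎

For any probability $\mu$ on $S$, the functional $\Phi\mapsto\int\Pi\Phi\,d\mu$ is an invariant distribution of the exact chain. We denote it by $\mu\Pi$.

### 3.2. Accuracy Estimates

We begin with the cancellation of policy errors over one period.

THEOREM 3.3: *There is a constant $C$ such that every approximation with error $\varepsilon$ satisfies*
$$\|\hat P\Phi-P\Phi\|\le C\,\varepsilon\,\|\Phi\|_2 .$$

PROOF: The claim is trivial for $\varepsilon>\alpha\delta^2/16$. Otherwise (2.6) gives $\|\hat g-g\|\le\delta/2$. By (2.3), the choice $\hat g(x)$ is then feasible at all $\tilde x$ within $r_0$ of $x$. Thus $U(\tilde x)\ge\hat\Psi(\tilde x,\hat g(x))$, with equality at $\tilde x=x$. The functions $\hat\Psi(\cdot,y)$ are smooth, with gradients bounded uniformly in $y$. It follows that $U$ is Lipschitz, and that
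$$D_kU(x)=D_1v(k,\hat g(x),z),\qquad D_zU(x)=D_z\hat\Psi(x,\hat g(x)).\tag{3.3}$$
Each formula holds wherever the derivative exists and the variable in question is interior. In particular, for every $k$ the second formula holds for almost every $z$.

Fix $k$ and put $e=\hat g-g$. By (3.3) and Lemma 2.1,
$$D_z(U-W)=D_z\Psi(x,\hat g)-D_z\Psi(x,g)+\beta D_z\mathcal E(V-W)(\hat g,z).\tag{3.4}$$
The last term is $O(\varepsilon)$, since the derivative falls on $q$. The derivative of $D_z\Psi$ in $y$ is the Lipschitz matrix $B^T$, and $|e|^2\le4\varepsilon/\alpha$. Hence
$$D_z(U-W)=B(x,g)^Te+O(\varepsilon).$$

Normalize $\|\Phi\|_2=1$ and set $a(x)=B(x,g(x))^\dagger D_y\Phi(g(x),z)$. This function is bounded and Lipschitz, with constants that depend only on the model, and $Ba=D_y\Phi$. Therefore
$$\Phi(\hat g,z)-\Phi(g,z)=a\cdot B^Te+O(|e|^2)=a\cdot D_z(U-W)+O(\varepsilon).\tag{3.5}$$
Multiply by $q(z_0,z)$ and integrate by parts. There is no boundary term, by Assumption 3. We obtain
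$$(\hat P\Phi-P\Phi)(k,z_0)=-\int(U-W)\operatorname{div}_z\big(a\,q(z_0,\cdot)\big)\,dz+O(\varepsilon).$$
Since $\|U-W\|\le\varepsilon$, the right-hand side is $O(\varepsilon)$. ∎

A *statistic* is a function $f(s_t,\dots,s_{t+j})$ of finitely many consecutive states. Examples are powers and lagged products of capital, consumption and output. Let $\langle f\rangle_\nu$ be its mean in the exact model started from an invariant distribution $\nu$. Its simulated counterpart is
$$\bar f_n=\frac1n\sum_{t=0}^{n-1}f(\hat s_t,\dots,\hat s_{t+j}).$$
The following theorem is our main result.

THEOREM 3.4: *For each $j\ge0$ there is a constant $C_j$, depending only on $j$ and the model, such that the following holds for every approximation with error $\varepsilon$ and every $f$ on $S^{j+1}$ with $\|f\|_2\le1$.*

*(a) From any initial state there are random invariant distributions $\nu_n$ of the exact model, not depending on $f$, such that*
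$$\big(\mathbb E\,|\bar f_n-\langle f\rangle_{\nu_n}|^2\big)^{1/2}\le C_j\big(\varepsilon+n^{-1/2}\big),\qquad\limsup_{n\to\infty}|\bar f_n-\langle f\rangle_{\nu_n}|\le C_j\,\varepsilon\quad\text{a.s.}$$

*(b) If $\hat\nu$ is an invariant distribution of the computed chain, then the mean of $f$ in that stationary chain is within $C_j\varepsilon$ of $\langle f\rangle_{\hat\nu\Pi}$.*

If the exact model has a unique invariant distribution $\nu$, then $\nu_n=\hat\nu\Pi=\nu$.

PROOF: Put $f_j=f$, and integrate out one period at a time under the exact law:
$$f_{i-1}(s_0,\dots,s_{i-1})=P\big[f_i(s_0,\dots,s_{i-1},\cdot)\big](s_{i-1}).$$
Lemma 3.1, with $\theta=(s_0,\dots,s_{i-1})$, gives $\|f_{i-1}\|_r\le C_r\|f_i\|_r$. Also $\langle f\rangle_\nu=\int f_0\,d\nu$. Let $u$ solve (3.1) for $\Phi=f_0$. Then
$$\begin{aligned}f(\hat s_t,\dots,\hat s_{t+j})-\Pi f_0(\hat s_t)={}&\sum_{i=1}^j\big[f_i(\hat s_t,\dots,\hat s_{t+i})-f_{i-1}(\hat s_t,\dots,\hat s_{t+i-1})\big]\\&+\big[u(\hat s_{t+1})-Pu(\hat s_t)\big]+u(\hat s_t)-u(\hat s_{t+1}).\end{aligned}\tag{3.6}$$

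Consider any of the $j+1$ square brackets, and condition on the history preceding its latest state. The conditional mean is a value of $\hat P\Phi-P\Phi$, where $\Phi$ is $u$ or a section of $f_i$. By Theorem 3.3 it is $O(\varepsilon)$. After this mean is subtracted, the bracket is a bounded martingale difference sequence in $t$. Its average over $t<n$ has mean square $O(1/n)$ and tends to zero almost surely. The last two terms of (3.6) telescope.

The average of $\Pi f_0(\hat s_t)$ equals $\langle f\rangle_{\nu_n}$, where $\nu_n=\hat\nu_n\Pi$ and $\hat\nu_n$ is the empirical distribution of $\hat s_0,\dots,\hat s_{n-1}$. This proves (a). For (b), start the computed chain from $\hat\nu$ and take expectations in (3.6). ∎

The policy can be recovered to the same order, by looking two periods ahead.

THEOREM 3.5: *Given an approximation with error $\varepsilon$, let $U$ be as in (2.5). If $y^*$ maximizes $v(k,y,z)+\beta\mathcal EU(y,z)$ over $\Gamma(x)$, then $|y^*-g(x)|\le C\varepsilon$.*

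PROOF: We may again assume $\varepsilon\le\alpha\delta^2/16$. Fix $z$ and put $\Delta(y)=\mathcal E(U-W)(y,z)$. This function is Lipschitz. By (3.3) and Fubini's theorem, for almost every $y$,
$$D\Delta(y)=\int\big[D_1v(y,\hat g(y,z'),z')-D_1v(y,g(y,z'),z')\big]\,q(z,z')\,dz'.$$
Theorem 3.3, applied to the components of $D_1v(y,\cdot,\cdot)$, bounds this gradient by $C\varepsilon$. By (2.2) and the optimality of $y^*$,
$$\tfrac\alpha2|y^*-g(x)|^2\le W(x)-\Psi(x,y^*)\le\beta\big[\Delta(y^*)-\Delta(g(x))\big]\le C\varepsilon\,|y^*-g(x)|.\qquad∎$$

COROLLARY 3.6: *Theorems 3.3–3.5 hold with $h^2$ in place of $\varepsilon$ for each of the following schemes.*

*(a) The piecewise linear scheme $Y=K$, $V=W^h$, on any triangulation of a polyhedron $S$.*

*(b) The discrete-grid scheme, for small $h$. Here $K$ is a box, $Y$ is a finite product grid of spacing at most $h$ that contains the endpoints of each side, and $V$ solves $V=U$ on $Y\times Z$.*

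PROOF: Part (a) follows from (2.7). For (b), let $y$ be a grid point nearest to $g(x)$. It is feasible for small $h$. In each coordinate $i$, either $F_i(x,g(x))=0$, or $g_i(x)$ is an endpoint and $y_i=g_i(x)$. The linear term in the expansion of $\Psi(x,\cdot)$ therefore vanishes, and $W(x)-\Psi(x,y)\le Ch^2$. It follows that $\varepsilon\le Ch^2+\beta\varepsilon$. ∎

We next show that Theorem 3.3 requires at least as many shocks as capital goods.

THEOREM 3.7: *Let Assumptions 1–4 hold, with $g(S)\subset\operatorname{int}K$ and $W$ of class $C^2$. Suppose that the conclusion of Theorem 3.3 holds. Then for every $(k,z_0)$, the law $\mu$ of $g(k,z)$ under $q(z_0,z)\,dz$ is absolutely continuous on $\mathbb R^l$. In particular, $m\ge l$.*

PROOF: Take $Y=K$ and $V=W+t\psi(k)$, with $\psi\in C_c^\infty(\mathbb R^l)$. Put $M=-D_yF(x,g(x))$, so that $M\ge\alpha I$. By (2.6), $\hat g$ is interior for small $t$. The first-order condition then gives
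$$\hat g=g+\beta tM^{-1}D\psi(g)+o(t)$$
uniformly. Apply the assumed estimate to the coordinate functions $\Phi=y_i$ and let $t\to0$. This yields
$$\Big|\int A(y)D\psi(y)\,\mu(dy)\Big|\le C\|\psi\|,$$
where $A(y)$ is the conditional mean of $M^{-1}$ given $g=y$. Thus the divergence of the matrix-valued measure $A\mu$ is a finite measure.

De Philippis and Rindler (2016) proved that if the divergence of an $l\times l$ matrix-valued measure on $\mathbb R^l$ is a measure, then its density with respect to its total variation has rank less than $l$ almost everywhere on the singular part. Since $A$ is positive definite, $\mu$ has no singular part. A Lipschitz image of $Z$ is a null set if $m<l$, so $m\ge l$. ∎

### 3.3. The Leading Term of the Error

We now specialize to the piecewise linear scheme and suppose that $g(S)\subset\operatorname{int}K$. By (2.4) and Lemma 3.1, $F$ is $C^\infty$. By the implicit function theorem, so are $g$ and $W$. Moreover $D_zg=M^{-1}B$ has rank $l$, where $M(x)=-D_yF(x,g(x))$.

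ASSUMPTION 6: *The policy takes values in $\operatorname{int}K$, and $S$ is a box with integer corners. The mesh is $h\mathcal T$, where $1/h$ is an integer and $\mathcal T$ is a fixed periodic triangulation of the unit cubes, with vertex set and period lattice $\mathbb Z^{l+m}$. For every $k\in K$ and every non-zero $p\in\mathbb Z^l$,*
$$D_zg(k,z)^Tp\notin\mathbb Z^m\quad\text{for almost every }z.\tag{3.7}$$

Condition (3.7) rules out resonance between the grid of shocks and the grid of capitals.

Let $b(x,\cdot)$ be the quadratic function $\xi\mapsto\frac12\xi\cdot D^2W(x)\xi$ minus its interpolant on $\mathcal T$. It is continuous and periodic. For $\omega\in\mathbb R^l$ define
$$\Theta(y,z,\omega)=\beta\int\!\!\int_{[0,1]^m}b\big((y,z'),(\omega,\omega')\big)\,d\omega'\,q(z,z')\,dz',$$
$$L(x,\omega)=\min_{\eta\in\mathbb R^l}\Big\{\tfrac12\eta\cdot M(x)\eta+\Theta(g(x),z,\omega+\eta)\Big\}.\tag{3.8}$$
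Problem (3.8) weighs the cost of leaving the optimal choice against the interpolation error.

Let $\bar L(x)$ be the mean of $L(x,\cdot)$ over $[0,1]^l$, and let $\Lambda$ be its expected discounted sum along the optimal path. That is, $\Lambda$ is the continuous solution of $\Lambda(x)=\bar L(x)+\beta\mathcal E\Lambda(g(x),z)$. Put
$$\ell(x,\omega)=L(x,\omega)+\beta\,\mathcal E\Lambda(g(x),z).$$

THEOREM 3.8: *Let Assumptions 1–6 hold.*

*(a) Uniformly over the vertices $x$ of the mesh,*
$$W(x)-W^h(x)=h^2\,\ell(x,g(x)/h)+o(h^2).$$

*(b) Suppose also that the exact model has a unique invariant distribution $\nu$. Then for every $C^\infty$ statistic $f$ there is a number $\lambda(f)$ such that, for each $h$, almost surely,*
$$\limsup_{n\to\infty}\big|\bar f_n-\langle f\rangle_\nu-\lambda(f)h^2\big|\le o(h^2),$$
*where the right-hand side is non-random.*

The proof is in Part II of the Appendix.

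REMARKS:

1. When $Y=K$ we have $\varepsilon\le\|V-TV\|/(1-\beta)$. The Bellman residual therefore bounds the error in the statistics linearly, whatever method produced $V$.

2. If the simulated rule is uniformly within $\varepsilon'$ of $\hat g$, then Theorems 3.3 and 3.4 hold with $\varepsilon+\varepsilon'$, because the test functions are Lipschitz. The maximization must, however, be carried out at the visited states. Interpolating the decisions taken at the vertices can lose an order, as Example 2 shows.

3. The constant in Theorem 3.4 involves the inverse of $I-P$ on $\ker\Pi$, and so reflects the speed of mixing. We do not bound it in terms of the primitives.

4. Santos and Vigo propose estimating error constants by comparing meshes. Theorem 3.8(b) justifies this for long-run statistics. One third of the difference between the results for $2h$ and $h$ equals the error at $h$, up to $o(h^2)$.

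## 4. An Analysis of Some Growth Models

The first example lists models to which the results apply. The other two can be solved exactly after discretization, and they mark the limits of the results.

**Example 1.** *Models that Satisfy the Rank Condition.* Given Assumptions 1–4, Assumption 5 holds in each of the following cases.

(a) The shocks are independent over time and $v=u(R(k,z)-y)$, where the utility function $u$ has a negative definite Hessian and $D_zR$ has rank $l$. Then $B=-D^2u\,D_zR$. This covers multisector models with an output shock in each sector, and the savings problem with a borrowing limit.

(b) We have $l=m=1$ and $\Gamma\equiv K$. The shock process is stochastically increasing, and $D_{12}v\ge0$, $D_{13}v\ge0$, $D_{23}v>0$. The Bellman operator then preserves supermodularity [Hopenhayn and Prescott (1992)]. Hence $\mathcal ED_kW$ is non-decreasing in $z$, and $B\ge D_{23}v>0$.

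(c) The model is the second example of Santos and Vigo. Thus $v=\log(Ae^zk^\vartheta-y)$ with $0<\vartheta<1$, and log productivity $z$ follows a stable autoregression. We take a smooth, compactly supported innovation density and a small floor on consumption. We choose $K$ so that the policy $g=\vartheta\beta Ae^zk^\vartheta$ is interior. Since $W$ is additively separable in $k$ and $z$, we have $B=D_{23}v>0$. Moreover, (3.7) holds because $D_zg$ is strictly increasing in $z$. The invariant distribution is unique because $(\log k,z)$ follows a stable linear recursion.

In other models the rank can be checked from a computed solution. By (2.4) and (2.6), replacing $g$ by $\hat g$ changes $B(x,g(x))$ by $O(\sqrt\varepsilon)$, with a constant determined by the primitives.

**Example 2.** *A One-Sector Model in which the Orders Are Attained.* Let $\Gamma\equiv K=[-3,3]$ and $Z=[-2,2]$. The shocks are independent, with a smooth density $q$ supported in $[-1,1]$. Fix $0<c<1-\beta$ and put
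$$w(k)=-\frac{c}{2\beta}k^2,\qquad v(k,y,z)=w(k)-\beta w(y)-\tfrac12\big(y-z-\tfrac13\big)^2.$$
Then $W=w$, $g=z+\frac13$ and $B=1$. Triangulate the square grid of spacing $h=1/N$.

With $\{\cdot\}$ denoting the fractional part, $\beta(w-I_hw)(h\tau)=\frac c2h^2\{\tau\}(1-\{\tau\})$. Maximizing against $I_hw$ therefore amounts to solving
$$L(t)=\min_\tau\Big\{\tfrac12(\tau-t)^2+\tfrac c2\{\tau\}(1-\{\tau\})\Big\}$$
at $t=g/h$. The minimizer is $t+\sigma(t)$. Here $\sigma$ is continuous with period one, equals $-t$ on $[-c/2,c/2]$, and is linear on $[c/2,1-c/2]$. It has mean zero and mean square $c^2/12$, and it vanishes only at multiples of $\frac12$.

At every vertex, $g/h\in\mathbb Z+N/3$. Substitution in $W^h=I_hTW^h$ now shows that
$$W^h=I_hW-\frac{h^2L(N/3)}{1-\beta},\qquad\hat g=g+h\,\sigma(g/h).\tag{4.1}$$

The policy error is exactly $ch/2$. The error in the long-run second moment of capital is
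$$2h\int g\,\sigma(g/h)\,q\,dz+h^2\int\sigma(g/h)^2q\,dz=\frac{c^2}{12}h^2+o(h^2),$$
since two integrations by parts show that the first term is $O(h^3)$. Thus the order $h^2$ for statistics cannot be improved.

Suppose instead that the decisions at the vertices are interpolated. The resulting rule is $g+h\sigma(N/3)$. Its mean has an error of exact order $h$ when $N$ is not divisible by $3$.

Finally, (3.7) fails in this model, and so does the conclusion of Theorem 3.8(a). When $3$ divides $N$, the error at the vertices is zero although $\ell>0$. The ratio $\|W-W^h\|/h^2$ has no limit.

**Example 3.** *Two Capital Goods and One Shock.* Keep $Z$, $q$, $c$ and $w$, and let $\Gamma\equiv K=[-3,3]\times[-4,4]$. Put
$$v=\sum_{i=1}^2\big[w(k_i)-\beta w(y_i)\big]-\tfrac12(y_1-z)^2-\tfrac12\big(y_2-k_1-\tfrac13\big)^2.$$
The Hessian in $(k,y)$ is negative definite, because $(1+c/\beta)(1-c)>1$. We have $W=w(k_1)+w(k_2)$ and $g=(z,k_1+\frac13)$, so the second stock follows the first with a lag. Initial conditions are forgotten in finitely many periods, and the stationary law of $(k,z)$ has a smooth density. Assumptions 1–4 hold, but $B$ has rank one.

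Triangulate the cubic grid of spacing $h=1/N$, using no other vertices. The maximization separates by coordinates, and (4.1) holds again, with $\sigma$ applied to each coordinate. The error in the long-run mean of $k_2-k_1$ is
$$h\,\mathbb E\,\sigma\big(k_1/h+N/3\big),\qquad\text{where }k_1/h=z/h+\sigma(z/h).$$
As $h\to0$, the variable $z/h$ becomes uniform modulo one. The limiting law of $k_1/h$ modulo one thus has an atom of mass $c$ at zero and is otherwise uniform. Hence the error equals $c\,\sigma(N/3)\,h+o(h)$, which has exact order $h$ when $N$ is not divisible by $3$. So Theorem 3.4 can fail without Assumption 5, even when the dynamics are stable and the invariant density is smooth.

## 5. Concluding Remarks

With smooth shocks of full rank, the size of the policy error overstates the error in what a simulation reports. Maximization forces the policy errors to cancel on average, so smooth long-run statistics have the same order of accuracy as the value function. The piecewise linear scheme is then a second-order method for these statistics, and after one more maximization also for the policy.

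Our proofs take conditional expectations to be exact and the density to be smooth. They do not cover finite-state shocks or a sharply truncated normal density. With fewer shocks than capital goods, Example 3 rules out a general second-order bound. That example relies on an alignment between the policy and the mesh, and the order for typical models of this kind remains open.

## 6. Appendix

### PART I. Smoothness of Averages

The idea is to offset a change in capital by a change in the shock that leaves the optimal choice fixed. Then $\Phi$ is never differentiated in $y$.

PROOF OF LEMMA 3.1: Normalize $\sup_y\|\Phi(\cdot,y,\cdot)\|_r=1$, and extend $\Phi$ by zero to all $z\in\mathbb R^m$. Fix an interior point $(\theta,k)$ and a unit vector $(\theta',k')$. Write $y(z)=g(k,z)$, extended to $\mathbb R^m$ by composing with the projection onto $Z$. Let $\chi$ be a smooth cutoff that is supported in $\operatorname{int}Z$ and equals one near $Z_0$. Define
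$$X(\tau,y,z)=-\chi(z)\,\big(B^\dagger D_kF\big)\big((k+\tau k',z),y\big)\,k',$$
and let $\zeta_\tau(z)$ solve
$$\partial_\tau\zeta_\tau=X(\tau,y(z),\zeta_\tau),\qquad\zeta_0=z.$$
Below, $|\tau|$ is small, and the constants do not depend on the chosen point or direction.

The field $X$ and all its derivatives in $(\tau,z)$ are bounded and Lipschitz in $(\tau,y,z)$. By Gronwall's inequality, $\zeta_\tau$ is uniformly Lipschitz in $z$. Each derivative $\partial_\tau^i\zeta_\tau$ with $i\ge1$ is a bounded Lipschitz function of $(\tau,y(z),\zeta_\tau(z))$. It is therefore also uniformly Lipschitz in $z$. Taylor's formula gives
$$\zeta_\tau(z)=z+\sum_{i=1}^{r-1}\tau^iX_i(z)+R_\tau(z),\tag{6.1}$$
where the $X_i$ are bounded and Lipschitz, and $\|R_\tau\|_1\le C|\tau|^r$. Thus $\zeta_\tau$ differs from the identity by a contraction. It is a bi-Lipschitz bijection of $\mathbb R^m$, with positive Jacobian almost everywhere.

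We claim that
$$g(k+\tau k',\zeta_\tau(z))=y(z)\qquad\text{whenever }\zeta_\tau(z)\in Z_0.\tag{6.2}$$
The path from $z$ to $\zeta_\tau(z)$ has length $O(|\tau|)$, so along it $\chi=1$ and $BB^\dagger=I$. Hence
$$\frac d{dt}F\big((k+tk',\zeta_t),y(z)\big)=D_kF\,k'+BX=0.$$
By Assumption 4, $F((k,z),y(z))\cdot(y'-y(z))\le0$ for all $y'\in K$. The same inequality therefore holds at the state $(k+\tau k',\zeta_\tau(z))$. The choice $y(z)$ is feasible there by (2.3), and so it is optimal by concavity. This proves (6.2).

Changing variables, we obtain
$$J(\theta+\tau\theta',k+\tau k')=\int\Phi\big(\theta+\tau\theta',y(z),\zeta_\tau(z)\big)\det D\zeta_\tau(z)\,dz.$$
The integrand vanishes outside $Z$. By (6.1), it equals a polynomial in $\tau$ of degree less than $r$, with bounded coefficients, plus a remainder that is uniformly $O(|\tau|^r)$. The $r$th difference of $J$ with step $\tau(\theta',k')$ is consequently $O(|\tau|^r)$.

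Since $J$ is continuous, its distributional derivatives of order $r$ in every direction are bounded by a constant. By polarization, so are all its partial derivatives of order $r$. On a compact convex set with non-empty interior, these bounds and the bound on $\|J\|$ control the intermediate derivatives. ∎

### PART II. Expansion of the Error

Assumptions 1–6 are in force, and all remainders are uniform as $h\to0$. The first lemma is the only place where (3.7) is used.

LEMMA A.1: *Let $\varphi(x,\omega)$ be continuous and $\mathbb Z^l$-periodic in $\omega$, with mean $\bar\varphi(x)$. Put $\varphi_h(x)=\varphi(x,g(x)/h)$. Let $\rho$ be $q$ or one of its first derivatives in $z$. Then, uniformly in $(y,z)$,*
$$\int I_h\varphi_h(y,z')\,\rho(z,z')\,dz'\longrightarrow\int\bar\varphi(y,z')\,\rho(z,z')\,dz'.$$

PROOF: The nodal basis functions are non-negative translates of one another, and they sum to one. Up to $o(1)$, the left-hand side is therefore a convex combination of the sums
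$$h^m\sum_{z'\in h\mathbb Z^m\cap Z}\varphi_h(k,z')\,\rho(z,z'),$$
taken over grid points $k$ within $O(h)$ of $y$. By uniform approximation with Fejér sums, it suffices to treat $\varphi=\psi(x)e^{2\pi i\,p\cdot\omega}$ with $\psi$ continuous. For $p=0$ we have an ordinary Riemann sum.

For $p\ne0$, fix an integer $N$ and divide the lattice into cubic blocks of $N^m$ points. On each block, $\psi\rho$ is constant and $g/h$ is affine, up to $o(1)$. Summing the geometric series on each block bounds the whole sum by
$$C\int_Z\min\Big\{1,\ \frac1{N\operatorname{dist}(D_zg(k,z')^Tp,\ \mathbb Z^m)}\Big\}\,dz'+o(1).$$
This integral is continuous in $k$. By (3.7) it decreases to zero as $N\to\infty$, and by Dini's theorem it does so uniformly in $k$. ∎

PROOF OF THEOREM 3.8(a): Put $\ell_h(x)=\ell(x,g(x)/h)$ and $V^h=I_h(W-h^2\ell_h)$. By Taylor's formula,
$$W-V^h=h^2\big[b(x,x/h)+I_h\ell_h\big]+O(h^3).$$
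Integrate against $q$. Use the periodicity of $b$ for the first term, and Lemma A.1 for the second, noting that $\ell$ has mean $\Lambda$. With $\Theta^*=\Theta+\beta\mathcal E\Lambda$, this gives
$$\beta\,\mathcal E(W-V^h)(y,z)=h^2\Theta^*(y,z,y/h)+o(h^2).\tag{6.3}$$
Integrating against $D_zq$ shows that (6.3) also holds after differentiation in $z$.

By (2.6), the maximizers against $V^h$ have the form $g+h\eta$ with $\eta$ bounded. The minimizers in (3.8) are also bounded. For $\eta$ in a bounded set and small $h$, the choice $g+h\eta$ is feasible. Since $F(x,g)=0$, its objective value is
$$W(x)-h^2\Big[\tfrac12\eta\cdot M\eta+\Theta^*(g,z,g/h+\eta)\Big]+o(h^2).\tag{6.4}$$
Hence $TV^h=W-h^2\ell_h+o(h^2)$, and $\|I_hTV^h-V^h\|=o(h^2)$. Since $I_hT$ is a contraction, $\|W^h-V^h\|=o(h^2)$. This proves (a). ∎

It follows that (6.3), its derivative in $z$, and (6.4) also hold for $W^h$. Moreover $U=TW^h=W-h^2\ell_h+o(h^2)$.

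LEMMA A.2: *For every $C^\infty$ function $\Phi$, the functions $h^{-2}(\hat P\Phi-P\Phi)$ converge uniformly to a continuous limit.*

PROOF: Write $\omega=g/h$ and $\hat g=g+h\eta$. Repeat (3.4) and (3.5), now keeping the second-order terms and using the derivative of (6.3). This gives
$$\Phi(\hat g,z)-\Phi(g,z)=a\cdot D_z(U-W)+h^2H(x,\omega,\eta)+o(h^2),$$
where
$$H=\tfrac12\eta\cdot\Big(D_{yy}\Phi-\sum_{i=1}^ma_i\,D_{yy}\partial_{z_i}\Psi\Big)\eta+a\cdot D_z\Theta^*(g,z,\omega+\eta).$$
All derivatives are partial derivatives evaluated at $y=g(x)$. The function $H$ is continuous, and periodic in $\omega$. Integration by parts yields
$$h^{-2}(\hat P\Phi-P\Phi)(k,z_0)=\int\big[\ell(x,\omega)\operatorname{div}_z(aq)+H(x,\omega,\eta)\,q\big]\,dz+o(1),\tag{6.5}$$
with $q=q(z_0,z)$.

Take any sequence $h\to0$, and any points $(k_h,z_{0,h})\to(k,z_0)$. Let $z$ be uniform on $Z$, and consider the joint laws of $(z,\omega\bmod1,\eta)$ at capital $k_h$. They are supported in a fixed compact set. We show that they converge to a law that depends only on $k$.

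First, $D_zg^Tp$ is bounded away from zero for each non-zero $p\in\mathbb Z^l$. Integration by parts then gives $\int\psi(z)e^{2\pi i\,p\cdot g(k_h,z)/h}dz\to0$ for all $\psi\in C_c^\infty(\operatorname{int}Z)$. Under any limit law, $z$ and $\omega$ are thus independent and uniform.

Second, by (6.4), any limit law is concentrated on triples in which $\eta$ solves (3.8) at $((k,z),\omega)$. After the substitution $\tau=\omega+\eta$, the envelope argument shows that $L(x,\cdot)$ is Lipschitz, and that every minimizer satisfies $D_\omega L=-M\eta$ wherever this derivative exists. The minimizer is therefore unique for almost every $\omega$, which determines the limit law.

Hence (6.5) converges along every such sequence, to a limit that depends only on $(k,z_0)$. Since $S$ is compact, the convergence is uniform and the limit is continuous. ∎

PROOF OF THEOREM 3.8(b): For a $C^\infty$ statistic $f$, the functions $f_i$ and $u$ in (3.6) are $C^\infty$, by Lemmas 3.1 and 3.2. The sections $f_i(s_0,\dots,s_{i-1},\cdot)$ depend continuously on $(s_0,\dots,s_{i-1})$ in the norm $\|\cdot\|_2$, and so form a compact family. By Corollary 3.6, the operators $h^{-2}(\hat P-P)$ are uniformly bounded from this norm to the supremum norm. The convergence in Lemma A.2 is therefore uniform over the family.

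It follows that the conditional means of the brackets in (3.6) add up to
$$h^2G(\hat s_t,\dots,\hat s_{t+j})+o(h^2),$$
where $G$ is continuous and does not depend on $h$. As in Theorem 3.4, the averages of the remaining terms on the right of (3.6) tend to zero almost surely.

Now approximate $G$ uniformly by smooth functions and apply Theorem 3.4(a). Almost surely, all limit points of the time averages of $G$ lie within a non-random $o(1)$ of $\langle G\rangle_\nu$. The result follows with $\lambda(f)=\langle G\rangle_\nu$. ∎
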